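# The cost of de-correlating high-dimensional Gaussian samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider one $p\times n$ matrix-variate normal data matrix with an unknown mean vector, covariance $\Sigma$ among the variables and correlation $\Psi$ among the samples. The eigenvalues of $\Sigma$ are bounded away from zero and infinity. Chen and Liu showed that if $p$ is large and $\Psi^{-1}$ is sparse and well conditioned, Pearson's correlation coefficient can be estimated as accurately as from independent samples. We study what is possible without sparsity. If $\Psi$ is an arbitrary nonsingular correlation matrix, the minimax mean squared error is asymptotic to $1/n$ for $p\gg n^{3/2}$, and to $J^2/n$ for $n^{1+1/(2J)}\ll p\ll n^{1+1/(2J-2)}$, $J=2,3,\ldots$. It has order $(\log p)^2/p$ when $p\to\infty$ and $p=O(n)$. These bounds are attained by Gram–Schmidt orthogonalization followed by polynomial extrapolation. The barrier at $n^{3/2}$ persists for well-conditioned $\Psi$: if $\|\Psi\|_F^2/n\le B$, with $B$ in an explicit interval above one, and $p\ll n^{3/2}$, the ordinary sample correlation is asymptotically minimax. Finally, for arbitrary $\Psi$ and $p=n^{a+o(1)}$, with $a>1$ not a transition point, the sharp worst-case threshold for discovering a correlation under false discovery rate control is $2J\sqrt{\log p/n}$.

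## 1. Introduction

Correlation among samples reduces the accuracy of classical estimators. A common remedy in high dimensions is to learn that correlation from the many variables and then remove it. Let $\mathbf X=(X_1,\ldots,X_n)$ be a $p\times n$ data matrix with
$$\mathbf X\sim N(\mu\mathbf 1',\Sigma\otimes\Psi),\qquad \psi_{kk}=1 .$$
Thus the samples are jointly normal with mean $\mu$ and $\mathrm{Cov}(X_k,X_l)=\psi_{kl}\Sigma$. The parameters of interest are the correlations $\rho_{ij}=\sigma_{ij}/\sqrt{\sigma_{ii}\sigma_{jj}}$.

Chen and Liu (2018, Section 3) studied this problem when both factors have eigenvalues bounded away from zero and infinity. The sample correlation then has asymptotic variance $B_n(1-\rho_{ij}^2)^2/n$, where $B_n=\|\Psi\|_F^2/n\ge1$. Their sandwich estimator inserts an estimate of $\Psi^{-1}$ into the sample covariance matrix. It removes the factor $B_n$ and leads to a multiple testing procedure that controls the false discovery rate (FDR). Their result requires $\Psi^{-1}$ to be weakly sparse and $p/n$ to grow at a rate that depends on the sparsity.

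De-correlation was also proposed by Teng and Huang (2009) and Allen and Tibshirani (2012). The guarantees of Zhou (2014) and Hornstein et al. (2019) for a single data matrix again rely on sparse inverse covariances. For unstructured factors, Efron (2009) described how correlation in one factor leaks into estimates of the other. Hoff (2016) proved impossibility results for invariant tests. Franks et al. (2021) obtained nearly optimal rates in matrix norms from replicated matrices, and showed that an unknown second factor can worsen the rate for the first. To our knowledge, the efficiency bound for one correlation has not been determined in the unstructured model.

In this paper we show that the sparsity assumption can be dropped at no cost when $p\gg n^{3/2}$, and that it cannot when $p\ll n^{3/2}$. Throughout, the only assumption on $\Sigma$ is a two-sided eigenvalue bound. Our results are as follows.

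1. For arbitrary $\Psi$, the minimax variance is a perfect square times the variance for independent samples. It takes the values $1,4,9,\ldots$, with transitions at $p=n^{3/2},n^{5/4},n^{7/6},\ldots$ (Theorem 2.3). We also find the exact asymptotics for $n\ll p=n^{1+o(1)}$ and the rate for $1\ll p=O(n)$ (Theorem 2.4).
2. For well-conditioned $\Psi$ with $B_n\le B$, where $B$ lies in an explicit subinterval of $(1,2)$, the transition is all or nothing. The factor $B$ can be removed when $p\gg n^{3/2}$, and no estimator reduces it in the worst case when $p\ll n^{3/2}$ (Theorem 2.5).
3. For arbitrary $\Psi$, the same integers give the sharp signal threshold in multiple testing when $\log p/\log n$ has a limit above one that is not a transition point (Theorem 3.1).

We use the following notation. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$, and $\|\xi\|_r=(E|\xi|^r)^{1/r}$. We write $a\ll b$ for $a/b\to0$, and $d=n-1$, $\bar\sigma=\mathrm{tr}(\Sigma)/p$, $S=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Limits are taken as $n\to\infty$ with $p=p_n\ge2$. Constants $C,C_0,C_1$ depend only on the eigenvalue bound $c$ below, and $C_r$ may also depend on $r$.

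Section 2 treats estimation and Section 3 treats multiple testing. Section 4 discusses what remains open. The proofs are in the Appendix.

## 2. Estimation of correlations from correlated samples

We fix a constant $c>1$ and impose one condition on $\Sigma$.

**(A1)** $c^{-1}\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le c$.

Unless stated otherwise, $\mu$ is any vector and $\Psi$ is any positive definite matrix with unit diagonal.

### 2.1. Construction of the estimator

Suppose $d\le p$. Apply Gram–Schmidt orthonormalization to the columns of
$$D=(X_2-X_1,\ldots,X_n-X_1).$$
Call the result $Q=(q_0,\ldots,q_{d-1})$ and put $y_k=\sqrt p\,q_k$. We have $D\sim N(0,\Sigma\otimes U'U)$ for an upper triangular $U$ with positive diagonal. The matrix $DU^{-1}=(Z_0,\ldots,Z_{d-1})$ has independent $N(0,\Sigma)$ columns and yields the same $Q$. Hence the law of $Q$ does not depend on $\mu$ or $\Psi$.

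The price is a bias that grows with $k$. Let $\tau(t)$ be the inverse function of
$$\phi(s)=p^{-1}\mathrm{tr}\{s\Sigma(I+s\Sigma)^{-1}\},\qquad s\ge0,$$
and define
$$F(t)=\tau'(t)\,\Sigma\{I+\tau(t)\Sigma\}^{-2}.\tag{1}$$
Then $\mathrm{tr}\,F(t)=p$ and $F(0)=\Sigma/\bar\sigma$. We will see that $y_k$ has covariance close to $F(k/p)$. The matrix (1) is the derivative of $\tau\Sigma(I+\tau\Sigma)^{-1}$, the known approximation to the expectation of a random projection (Dereziński et al., 2020).

To recover $F(0)$, we regress $y_ky_k'$ on a polynomial in $k$ of degree less than $J$ and keep the intercept. Equivalently, let $w=(w_0,\ldots,w_{d-1})$ be the shortest vector with $\sum_kw_kf(k)=f(0)$ for all such polynomials $f$, and set
$$\hat\Sigma^{(J)}=\sum_{k=0}^{d-1}w_k\,y_ky_k',\qquad \hat\rho^{(J)}_{ij}=\hat\sigma^{(J)}_{ij}\big/\sqrt{\hat\sigma^{(J)}_{ii}\hat\sigma^{(J)}_{jj}} .$$
We truncate $\hat\rho_{ij}^{(J)}$ to $[-1,1]$, and set it to zero if either diagonal entry is not positive. Expanding $w$ in the discrete Chebyshev polynomials (Szegő, 1975, Section 2.8) gives the classical formula
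$$|w|^2=\sum_{j=0}^{J-1}\frac{2j+1}{d}\prod_{i=1}^j\frac{d-i}{d+i}\le\frac{J^2}{d}.\tag{2}$$
In particular, $\sum_k|w_k|\le J$, and $n|w|^2\sim J^2$ when $J^2\ll n$.

For $J=1$, this is a sandwich estimator that uses the pseudo-inverse of the centered row sample covariance matrix. For $J=2$, the weights are approximately $(4-6k/d)/d$. The reweighting of a triangular factorization goes back to the covariance estimator of James and Stein (1961).

**Proposition 2.1.** *Assume (A1). There is a constant $C_0$ such that, for every $r\ge2$, all sufficiently large $n$, all $p\ge C_0n$ and $1\le J\le d$,*
$$\max_{i,j}\Big\|\bar\sigma\hat\sigma^{(J)}_{ij}-\sum_kw_kZ_{ki}Z_{kj}\Big\|_r\le C_rJ\Big\{p^{-1/2}+\Big(\frac{C_0n}{p}\Big)^J\Big\}.$$

The estimator therefore behaves like a weighted sample covariance matrix of independent samples.

**Theorem 2.2.** *Fix $J\ge1$ and suppose $p\gg n^{1+1/(2J)}$. Uniformly over $i\ne j$, $\mu$, $\Psi$ and all $\Sigma$ satisfying (A1),*
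$$\frac{\sqrt n(\hat\rho^{(J)}_{ij}-\rho_{ij})}{J(1-\rho_{ij}^2)}\Rightarrow N(0,1),\qquad nE(\hat\rho^{(J)}_{ij}-\rho_{ij})^2=J^2(1-\rho_{ij}^2)^2+o(1).$$

### 2.2. Minimax optimality under arbitrary sample correlation

We next show that no other estimator avoids the factor $J^2$. Let
$$\mathcal R(n,p)=\inf_{\hat\rho}\ \sup_{\mu,\Sigma,\Psi}E(\hat\rho-\rho_{12})^2,$$
where $\hat\rho$ is any function of $\mathbf X$ and $\Sigma$ satisfies (A1).

**Theorem 2.3.** *If $p\gg n^{3/2}$, then $n\mathcal R(n,p)\to1$. If $J\ge2$ is a fixed integer and*
$$n^{1+1/(2J)}\ll p\ll n^{1+1/(2J-2)},$$
*then $n\mathcal R(n,p)\to J^2$.*

For example, at $p=n^{1.4}$ the $n$ samples are worth $n/4$ independent ones in the worst case, and at $p=n^{1.2}$ they are worth $n/9$. The limits do not depend on $c$. As $p$ approaches $n$, the steps merge into a continuous formula.

**Theorem 2.4.** *(i) If $p/n\to\infty$ and $\log p/\log n\to1$, then*
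$$n\mathcal R(n,p)\sim\Big\{\frac{\log n}{2\log(p/n)}\Big\}^2 .$$
*(ii) If $p\to\infty$ and $p=O(n)$, then $\mathcal R(n,p)\asymp(\log p)^2/p$.*

### 2.3. Well-conditioned sample correlation

The lower bounds above allow $\Psi$ to be nearly singular. The barrier at $n^{3/2}$ is present without this freedom. Consider the following condition.

**(A2)** $c^{-1}\le\lambda_{\min}(\Psi)\le\lambda_{\max}(\Psi)\le c$ and $\|\Psi\|_F^2/n\le B$.

Together, (A1) and (A2) are the eigenvalue condition (C1) of Chen and Liu with a bound on $B_n$. Let $\mathcal R_B(n,p)$ be the minimax risk under both conditions.

**Theorem 2.5.** *Fix $B$ with $1<B\le1+(1-c^{-1/2})^2$.*

*(i) $n\mathcal R_B(n,p)\to1$ if and only if $p/n^{3/2}\to\infty$. In that case $\hat\rho^{(1)}_{12}$ attains the limit.*

*(ii) If $p/n^{3/2}\to0$, then $n\mathcal R_B(n,p)\to B$. The ordinary sample correlation attains the limit.*

Part (ii) includes the range $n\ll p\ll n^{3/2}$, where the number of rows far exceeds the dimension of $\Psi$. The obstruction is a confounding. Let $x$ denote the first two rows of $\mathbf X$. If the other variables have correlations of order $n^{-3/4}$ with these two, they estimate $\Psi+n^{-3/2}x'Hx$ for an unknown $2\times2$ matrix $H$. This perturbation is just large enough to cancel the gain from de-correlation.

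## 3. Multiple testing of correlations under arbitrary sample correlation

We now test $H_{0ij}:\rho_{ij}=0$ for all $1\le i<j\le p$, under the following growth condition.

**(A3)** $\log p/\log n\to a\in(1,\infty)$, and $1/(2a-2)$ is not an integer.

**Theorem 3.1.** *Assume (A3) and let $J=\lceil1/(2a-2)\rceil$.*

*(i) Let $2<\delta'<\delta$, and reject $H_{0ij}$ when $|\hat\rho^{(J)}_{ij}|\ge\delta'J\sqrt{\log p/n}$. The probability of any false rejection tends to zero. Any given pair with $|\rho_{ij}|\ge\delta J\sqrt{\log p/n}$ is rejected with probability tending to one. Both statements hold uniformly over $\mu$, $\Psi$ and all $\Sigma$ satisfying (A1).*

*(ii) Let $0<\delta<2$. Suppose that a procedure has $\mathrm{FDR}\le\alpha+o(1)$ at $\Sigma=I$, uniformly over $\mu$ and $\Psi$. Then*
$$\limsup_{n\to\infty}\ \inf P(\text{at least one rejection})\le\alpha,$$
*where the infimum is over $\mu$, $\Psi$ and all $\Sigma$ satisfying (A1) with $\max_{i<j}|\rho_{ij}|\ge\delta J\sqrt{\log p/n}$.*

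For independent samples, a correlation just above $2\sqrt{\log p/n}$ can be discovered. By part (ii), unknown sample correlation multiplies this threshold by $J$.

## 4. Discussion

The structural assumption behind the sandwich estimator is unnecessary for efficient estimation when $p\gg n^{3/2}$. When $p\ll n^{3/2}$, eigenvalue bounds cannot replace it.

Three questions are not settled here. First, we do not give the limiting constants at the transition points. Second, Theorem 2.5 covers only values $B<2$. For well-conditioned $\Psi$ and larger $B$, our results give the upper bound $\min(B,J^2)$ on the $J$th step but not the exact value. Third, the lower bounds use dense matrices $\Sigma$, so the thresholds may be different when $\Sigma$ is known to be sparse.

# Appendix

## A. Proof of the results in Section 2

We write $\xi=O_*(b)$ if, for each $r$, $\|\xi\|_r\le C_rb$ for all large $p$. If $G$ is an $N\times k$ standard normal matrix with $p/2\le N\le p$ and $k\le p/8$, then
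$$\|(G'G)^{-1}\|=O_*(1/p).\tag{3}$$
This follows from the bound $P\{\|(G'G)^{-1}\|^{1/2}\ge te\sqrt N/(N-k+1)\}\le t^{-(N-k+1)}$ for $t\ge1$ (Halko et al., 2011, Proposition 10.4).

Let $\mathcal F_k$ be the $\sigma$-field generated by $Z_0,\ldots,Z_{k-1}$, and let $\Pi_k$ be the projection onto the orthogonal complement of these vectors. Put
$$\varepsilon_k=\Pi_kZ_k,\qquad\Lambda_k=\Pi_k\Sigma\Pi_k,\qquad\Gamma_k=p\Lambda_k/\mathrm{tr}\,\Lambda_k .$$
Then $y_k=\sqrt p\,\varepsilon_k/|\varepsilon_k|$, and $\varepsilon_k\sim N(0,\Lambda_k)$ given $\mathcal F_k$. Let $a_k=(y_{k1},y_{k2})'$, and let $F_k$ be the upper left $2\times2$ block of $F(k/p)$.

We need four lemmas, which are proved in Section B.

**Lemma A.1.** *Assume (A1) and $k\le p/8$. For nonrandom unit vectors $u,v$, we have $u'\{\Gamma_k-F(k/p)\}v=O_*(p^{-1/2})$.*

The second lemma is a version of the Hunt–Stein theorem. When $d>p$, $Q$ is formed from the first $p$ columns of $D$.

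**Lemma A.2.** *Let $T(\mathbf X)$ take values in a compact interval. There is a function $\bar T(Q)$ with values in that interval such that, for every $\Sigma\succ0$ and every continuous convex $\ell$,*
$$E_\Sigma\,\ell(\bar T)\le\sup_{\mu,\Psi}E_{\mu,\Sigma,\Psi}\,\ell(T).$$

The third lemma reduces the problem to a nonparametric regression.

**Lemma A.3.** *Assume (A1), $\mathrm{rank}(\Sigma-I)\le p/4$ and $n\le p/8$. For large $p$,*
$$\mathrm{KL}\Big(\mathcal L(a_0,\ldots,a_{d-1})\,\Big\|\,\bigotimes_{k<d}N(0,F_k)\Big)\le Cn/p .$$

The last lemma constructs the least favorable family.

**Lemma A.4.** *There is a constant $C_1\ge8$ such that the following holds for large $n$, $p\ge C_1n$ and $1\le J\le\log n$. There are numbers $h_0,\ldots,h_{d-1}$ with*
$$|h_k|\le2,\qquad\sum_kh_k^2=\frac n{J^2}\Big\{1+O\Big(\frac np+\frac{J^4}n\Big)\Big\}.$$
*For each $|\theta|\le C_1^{-J}(n/p)^{J-1}$, there is a matrix $\Sigma_\theta$ that satisfies the conditions of Lemma A.3 and has $\rho_{12}=\theta$ and $F_k=I_2+\theta h_kS$ for all $k<d$.*

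Write $G_\theta=\bigotimes_kN(0,I_2+\theta h_kS)$. By Lemma A.3 and Pinsker's inequality,
$$\big\|\mathcal L_{\Sigma_\theta}(a_0,\ldots,a_{d-1})-G_\theta\big\|_{TV}\le C\sqrt{n/p}.\tag{4}$$

We also use the Hájek–Le Cam bound (van der Vaart, 1998, Chapters 8 and 9) in the following form. Take a locally asymptotically normal (LAN) sequence of experiments, a finitely supported prior on the local parameter, and squared error loss for a linear function of that parameter. The limit inferior of the Bayes risks is then at least the Bayes risk in the limiting Gaussian shift experiment. Estimators can be truncated to the range of the estimand, so the loss is bounded and errors that are $o(1)$ in total variation do not matter.

### A.1. Proof of Proposition 2.1

Since $Q$ is scale invariant, we may assume $\bar\sigma=1$ after replacing $c$ by $c^2$. We take $C_0\ge8$.

We have $|\varepsilon_k|^2=\mathrm{tr}\,\Lambda_k+O_*(\sqrt p)$ and $p/|\varepsilon_k|^2=O_*(1)$. Hence
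$$y_{ki}y_{kj}-Z_{ki}Z_{kj}=T_k+O_*(p^{-1/2}),\qquad T_k:=\frac{p\,\varepsilon_{ki}\varepsilon_{kj}}{\mathrm{tr}\,\Lambda_k}-Z_{ki}Z_{kj}.$$
After weighting, the remainders sum to $O_*(J/\sqrt p)$.

Given $\mathcal F_k$, the variable $Z_{ki}-\varepsilon_{ki}$ is centered normal with variance at most $C(I-\Pi_k)_{ii}$. This is $O_*(n/p)$ by (3). Also $\mathrm{tr}\,\Lambda_k=p+O(n)$. So $T_k=O_*(\sqrt{n/p})$, and Burkholder's inequality and (2) give
$$\sum_kw_k\{T_k-E(T_k\mid\mathcal F_k)\}=O_*(|w|\sqrt{n/p})=O_*(J/\sqrt p).$$
By Lemma A.1,
$$E(T_k\mid\mathcal F_k)=F_{ij}(k/p)-F_{ij}(0)+O_*(p^{-1/2}).$$

It remains to bound the deterministic term. On a complex disc about zero whose radius depends only on $c$, the function $\phi$ is analytic and $|\phi'-1|\le1/2$. Hence $\tau$ and $F_{ij}$ are analytic and bounded by $C$ on $|t|\le2/C_0$, for a suitable $C_0$. By Cauchy's estimates, $F_{ij}(t)$ is within $C(C_0t)^J$ of its Taylor polynomial of degree $J-1$ for $0\le t\le1/C_0$. The weights reproduce the value of this polynomial at zero. Therefore
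$$\Big|\sum_kw_k\{F_{ij}(k/p)-F_{ij}(0)\}\Big|\le CJ(C_0n/p)^J.\qquad\square$$

### A.2. Proof of Theorem 2.2

As a function of a symmetric $2\times2$ matrix, the truncated correlation is bounded. It is also smooth near the matrices satisfying (A1). Its first-order Taylor remainder at such a matrix is thus bounded everywhere by $C$ times the squared increment. With $z_{ki}=Z_{ki}/\sqrt{\sigma_{ii}}$, put
$$\zeta_k=z_{ki}z_{kj}-\tfrac12\rho_{ij}(z_{ki}^2+z_{kj}^2).$$
These variables are i.i.d. with mean zero and variance $(1-\rho_{ij}^2)^2$. Suppose that
$$p/n\text{ is large enough},\qquad J=O(\log n),\qquad (C_0n/p)^J\le n^{-1/2}.$$
Then Proposition 2.1 with $r=4$ gives
$$\Big\|\hat\rho^{(J)}_{ij}-\rho_{ij}-\sum_kw_k\zeta_k\Big\|_2\le CJ\{p^{-1/2}+(C_0n/p)^J\}+C|w|^2.\tag{5}$$

Under the assumptions of the theorem, the right side is $o(n^{-1/2})$. With (2), this proves the statement on the mean squared error. The weight $w_k$ is a polynomial of fixed degree in $k/d$, so (2) and the equivalence of norms on such polynomials give $\max_k|w_k|=O(1/n)$. Lyapunov's theorem completes the proof. $\square$

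### A.3. Proof of Theorems 2.3 and 2.4

*Upper bounds.* For Theorem 2.3, use Theorem 2.2. For Theorem 2.4(i), let $L=\log n/\{2\log(p/n)\}$, so that $1\ll L\ll\log n$. Take $J=\lceil(1+\eta)L\rceil$ with $\eta>0$ fixed. Then $(C_0n/p)^J=o(n^{-1/2})$, and (5) gives $n\mathcal R\le(1+o(1))J^2$. Let $\eta\downarrow0$. For Theorem 2.4(ii), use only the first $\min(n,\lfloor p/(2C_0)\rfloor)$ samples and apply (5) with $J=\lceil\log_2p\rceil$.

*Reduction to two rows.* Truncate any estimator to $[-1,1]$. By Lemma A.2, it can be replaced by a function $\bar T(Q)$ without increasing its maximum risk. Next, average $\bar T(OQ)$ over the orthogonal matrices $O$ that fix $e_1$ and $e_2$. The map $\Sigma\mapsto O\Sigma O'$ preserves (A1) and $\rho_{12}$, so by Jensen's inequality the maximum risk again does not increase.

Let $Q_1$ be the first two rows of $Q$, and let $Q_2$ be the rest. Since $Q_2'Q_2=I-Q_1'Q_1$, the matrix $Q_1$ determines $Q_2$ up to a left orthogonal factor. Hence the averaged estimator is a function of $(a_k)_{k<d}$ alone.

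*Sharp lower bounds.* Suppose that
$$p/n\to\infty,\qquad J\le\log n,\qquad JC_1^J(p/n)^{J-1}=o(\sqrt n).\tag{6}$$
For each fixed $u$, the value $\theta=uJ/\sqrt n$ is eventually allowed in Lemma A.4. Moreover, $\max_k|\theta h_k|\to0$ and $\sum_k\theta^2h_k^2\to u^2$. Under $G_0$ it follows that
$$\log\frac{dG_\theta}{dG_0}=uW_n-\frac{u^2}2+o_P(1),\qquad W_n=\frac J{\sqrt n}\sum_kh_ka_{k1}a_{k2}\Rightarrow N(0,1).$$
In the model $N(u,1)$, finitely supported priors have Bayes risks arbitrarily close to one. So (4) and the Hájek–Le Cam bound give $\liminf n\mathcal R/J^2\ge1$.

Condition (6) holds in each case of Theorem 2.3, with $J=1$ in the first. In Theorem 2.4(i), it holds with $J=\lfloor(1-\eta)L\rfloor$ for every fixed $\eta\in(0,1)$.

*Lower bound in Theorem 2.4(ii).* An estimator may ignore rows, and principal submatrices inherit (A1). Hence $\mathcal R(n,p)$ is nonincreasing in $p$. The function $\bar T$ in Lemma A.2 uses at most $p$ orthonormal vectors, and these can be obtained from $p+1$ samples. So $\mathcal R(n,p)\ge\mathcal R(p+1,p)$. It thus suffices to prove $\mathcal R(n,Kn)\gtrsim(\log n)^2/n$ for one fixed integer $K$.

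Take $J=\lfloor\log n/\{4\log(C_1K)\}\rfloor$ and $\theta=J/(4\sqrt n)$. Lemma A.4 applies for large $K$ and $n$, and
$$\mathrm{KL}(G_\theta\|G_0)\le\theta^2\sum_kh_k^2\le1/8 .$$
By Pinsker's inequality and (4), for $K$ large the laws of $(a_k)$ under $\Sigma_0$ and $\Sigma_\theta$ are within $1/2$ in total variation. Le Cam's two-point bound gives $\mathcal R(n,Kn)\ge\theta^2/16$. $\square$

### A.4. Proof of Theorem 2.5

The centered sample covariance matrix is proportional to $\sum_k\nu_k\tilde Z_k\tilde Z_k'$. Here the $\tilde Z_k$ are independent $N(0,\Sigma)$ vectors, and the $\nu_k$ are the eigenvalues of $\Psi$ compressed to $\mathbf 1^\perp$. Under (A2), $\sum\nu_k\ge n-c$ and $\sum\nu_k^2\le nB$. The expansion in Section A.2, with weights $\nu_k/\sum_l\nu_l$, shows that the sample correlation has risk at most $(B+o(1))/n$.

Theorem 2.2 gives the upper bound in (i). The classical bound for i.i.d. bivariate normal data gives $\liminf n\mathcal R_B\ge1$ for all $p$.

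Fix $\gamma\in(0,B-1)$, and fix $b\in(0,1)$ with $(1-b)^2>1/c$. Let $r_\gamma(M)$ be the minimax risk for estimating $v\in[-M,M]$ from one $N(v,\gamma)$ observation. It is positive and tends to $\gamma$ as $M\to\infty$. We will prove that, for each $\kappa>0$ and $p=\lceil\kappa n^{3/2}\rceil$,
$$\liminf n\mathcal R_B(n,p)\ge1+r_\gamma(M),\qquad M=b^2/(4\kappa).\tag{7}$$
Since $\mathcal R_B$ is nonincreasing in $p$, (7) gives the "only if" part of (i). Letting $\kappa\downarrow0$ and $\gamma\uparrow B-1$ gives (ii).

*Step 1: the prior.* Set $\mu=0$ and $m=\lceil n/\gamma\rceil$. Let $\Psi$ be the correlation matrix of a Wishart matrix $W_n(m,I)$. Its off-diagonal entries have density $\pi(\Psi)\propto(\det\Psi)^{(m-n-1)/2}$ (Anderson, 2003, Section 7.6). In probability,
$$\lambda_{\min}(\Psi)\to(1-\sqrt\gamma)^2,\qquad\lambda_{\max}(\Psi)\to(1+\sqrt\gamma)^2,\qquad \mathrm{tr}(\Psi^2)/n\to1+\gamma,$$
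and
$$\max_k\big|(\Psi^{-1})_{kk}-(1-\gamma)^{-1}\big|\to0.\tag{8}$$
These limits follow from Bai and Yin (1993), the Marchenko–Pastur law, and chi-square tail bounds for the diagonal entries of the Wishart matrix and its inverse. Thus (A2) holds with probability tending to one.

For $u\in\mathbb R$ and $|v|\le M$, put $K=I_2+un^{-1/2}S$. Independently of $\Psi$, let $\beta$ be a $(p-2)\times2$ matrix with i.i.d. $N(0,n^{-3/2}(MI_2+vS))$ rows. Set
$$\Sigma=\begin{pmatrix}I&0\\\beta&I\end{pmatrix}\begin{pmatrix}K&0\\0&I\end{pmatrix}\begin{pmatrix}I&\beta'\\0&I\end{pmatrix}.$$
Then $\rho_{12}=u/\sqrt n$. Since $\|\beta\|_F^2\to b^2/2$ in probability, (A1) holds with probability tending to one.

*Step 2: what the other rows reveal.* Let $x$ be the first two rows of $\mathbf X$. Given $(x,\Psi)$, and after integrating out $\beta$, the other rows are i.i.d. centered normal with covariance $\Psi+n^{-3/2}x'(MI_2+vS)x$. Define
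$$\Delta_0=vn^{-3/2}\mathrm{diag}(x'Sx),\qquad\Delta=vn^{-3/2}x'Sx-\Delta_0,\qquad\Phi=\Psi+\Delta .$$
The covariance above equals $\Phi+Mn^{-3/2}x'x+\Delta_0$. Since $\|\Delta_0\|_F=O_P(1/n)$, dropping $\Delta_0$ costs a conditional KL divergence of $O_P(p/n^2)=o_P(1)$. So, up to $o(1)$ in total variation, $\mathbf X$ is generated from $(x,\Phi)$ by a Markov kernel that does not involve $(u,v)$. It suffices to bound the risk when $(x,\Phi)$ is observed.

*Step 3: the likelihood.* Given $x$, the map $\Psi\mapsto\Phi$ translates the off-diagonal entries. Up to a constant, the log density of $(x,\Phi)$ is therefore
$$\frac{m-n-3}2\log\det(\Phi-\Delta)-\frac n2\log\det K-\frac12\mathrm{tr}\{K^{-1}x(\Phi-\Delta)^{-1}x'\}.\tag{9}$$
We expand (9) under the law with $u=v=0$, where $\Phi=\Psi$. Let
$$U=x_1x_2'/\sqrt n,\qquad V=x_1\Psi^{-1}x_2'/\sqrt n,$$
where $x_1,x_2$ are the rows of $x$. Diagonalizing $\Psi$ shows that $(V,U-V)\Rightarrow N(0,\mathrm{diag}(1,\gamma))$.

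Given $\Psi$, a sum $\sum_kt_kx_{1k}x_{2k}$ has mean zero and variance at most $\max_kt_k^2\cdot\mathrm{tr}(\Psi^2)$. With (8), this gives
$$n\log\frac{\det(\Psi+\Delta_0)}{\det\Psi}=n\,\mathrm{tr}(\Psi^{-1}\Delta_0)+o_P(1)=\frac{2vU}{1-\gamma}+o_P(1).$$

Put $G=x(\Psi+\Delta_0)^{-1}x'/n$. Each entry of $x\Psi^{-1}\Delta_0\Psi^{-1}x'$ is $n^{-3/2}$ times a sum of $n$ terms, whose conditional moments are bounded on the event (A2). The second-order remainder in $nG$ is $O_P(\|x\|^2\|\Delta_0\|^2)=O_P(1/n)$. Hence $nG=x\Psi^{-1}x'+o_P(1)$. In particular, $G=I_2+O_P(n^{-1/2})$ and $\sqrt n\,G_{12}=V+o_P(1)$.

With $\epsilon=v/\sqrt n$, the determinant and Woodbury identities give
$$\det(\Psi-\Delta)=\det(\Psi+\Delta_0)\det(I_2-\epsilon SG),\qquad x(\Psi-\Delta)^{-1}x'=nG(I_2-\epsilon SG)^{-1}.$$
Expanding these $2\times2$ matrices to second order, we obtain
$$\begin{aligned}n\log\det(I_2-\epsilon SG)&=-2vV-v^2+o_P(1),\\ n\,\mathrm{tr}\{K^{-1}G(I_2-\epsilon SG)^{-1}-G\}&=(4v-2u)V+2v^2-2uv+2u^2+o_P(1).\end{aligned}$$
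Also $n\log\det K\to-u^2$ and $(m-n-3)/(2n)\to(1-\gamma)/(2\gamma)$. Substituting in (9), the log likelihood ratio of $(u,v)$ to $(0,0)$ is
$$(u-v)V-\frac{(u-v)^2}2+\frac v\gamma(U-V)-\frac{v^2}{2\gamma}+o_P(1).$$

The experiments are thus LAN. Their limit consists of independent observations from $N(u-v,1)$ and $N(v,\gamma)$. Under independent priors on $u-v$ and $v$, the Bayes risk for $u$ is the sum of the two Bayes risks. Finitely supported priors bring this sum arbitrarily close to $1+r_\gamma(M)$, which proves (7). $\square$

## B. Proof of technical lemmas

### B.1. Proof of Lemma A.1

The case $k=0$ is trivial. We drop the index $k$ and write $\tau=\tau(k/p)$.

*Concentration.* The matrix $I-\Pi$ is distributed as the projection onto the range of $W=\Sigma^{1/2}O_k$, where $O_k$ consists of the first $k$ columns of a Haar matrix $O\in SO(p)$. The differential of this projection is $\Pi\,(dW)(W'W)^{-1}W'$ plus its transpose. Hence $u'\Lambda v$ is a $C$-Lipschitz function of $O$ in the Frobenius metric. Such functions have sub-Gaussian tails at scale $Cp^{-1/2}$ (Meckes, 2019, Theorem 5.17). Thus
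$$u'(\Lambda-E\Lambda)v=O_*(p^{-1/2}).\tag{10}$$

*Expectation.* Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$. By sign symmetry, $E\Lambda$ is diagonal. The rows of $(Z_0,\ldots,Z_{k-1})$ are $\sqrt{\lambda_i}\,g_i'$, with independent $g_i\sim N(0,I_k)$. Let $A=\sum_j\lambda_jg_jg_j'$ and $M=\sum_j\lambda_j^2g_jg_j'$, and let $A_i,M_i$ omit the $i$th term. Put
$$\xi_i=g_i'A_i^{-1}g_i,\quad\eta_i=g_i'A_i^{-1}M_iA_i^{-1}g_i,\quad\xi=\mathrm{tr}\,A^{-1},\quad\eta=\mathrm{tr}(A^{-1}MA^{-1}).$$
The identity $A^{-1}g_i=A_i^{-1}g_i/(1+\lambda_i\xi_i)$ gives
$$\Pi_{ii}=\frac1{1+\lambda_i\xi_i},\qquad\Lambda_{ii}=\sum_j\lambda_j\Pi_{ij}^2=\lambda_i(1+\eta_i)\Pi_{ii}^2.\tag{11}$$

We have $M\preceq cA$ and $M_i\preceq cA_i$. By (3), the four matrices in the definitions of $\xi_i,\eta_i,\xi,\eta$ have norm $O_*(1/p)$. Omitting the $i$th term changes $A^{-1}$ and $A^{-1}MA^{-1}$ by matrices of rank at most three. Since $g_i$ is independent of $(A_i,M_i)$, the moment bounds for Gaussian quadratic forms yield
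$$\xi_i-\xi=O_*(p^{-1/2}),\qquad\eta_i-\eta=O_*(p^{-1/2}),\qquad\eta=O_*(1).$$

The identity $\sum_i(1-\Pi_{ii})=k$ now shows that $\phi(\xi)=\phi(\tau)+O_*(p^{-1/2})$. The differences
$$\frac1{1+\lambda_i\tau}-\frac1{1+\lambda_i\xi}=\frac{\lambda_i(\xi-\tau)}{(1+\lambda_i\xi)(1+\lambda_i\tau)}$$
have a common sign, are within a factor $C$ of each other, and average to $\phi(\xi)-\phi(\tau)$. So each is $O_*(p^{-1/2})$. By (11),
$$\|E\Lambda-(1+E\eta)\Sigma(I+\tau\Sigma)^{-2}\|\le Cp^{-1/2}.$$

Together with (10), this approximates $u'\Lambda v$. Averaging over a basis gives the corresponding approximation of $\mathrm{tr}(\Lambda)/p$, which is at least $7/(8c)$. The factor $1+E\eta$ cancels in the ratio, and the lemma follows because $\mathrm{tr}\,F(k/p)=p$. $\square$

### B.2. Proof of Lemma A.2

Denote the right side of the claimed inequality by $r(\Sigma,\ell)$. Give $L^\infty$ of Lebesgue measure its weak* topology. Under any absolutely continuous law, $T\mapsto E\ell(T)$ is convex and lower semicontinuous. Hence the interval-valued functions that obey all the bounds $E\ell(T)\le r(\Sigma,\ell)$, over a given family of such laws, form a compact convex set.

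We use two standard facts. A solvable group of continuous affine maps of a nonempty compact convex set has a fixed point, by the Markov–Kakutani theorem applied along the derived series. For the groups below, an almost invariant function equals an invariant one almost everywhere (Lehmann and Romano, 2005, Theorem 6.5.1). Applying these facts to the translations $\mathbf X\mapsto\mathbf X+b\mathbf 1'$, we may assume $T=T(D)$.

We next remove the restriction $\psi_{kk}=1$. Let $\Omega$ be any $d\times d$ positive definite matrix. Take $v_1=0$ and $v_2,\ldots,v_n\in\mathbb R^d$ with Gram matrix $\Omega$. These points lie on a sphere, with center $o$ and radius $R$. For $\epsilon<1/R$, the vectors
$$\big(\epsilon(v_k-o),\ \sqrt{1-\epsilon^2R^2}\big)\in\mathbb R^n$$
have unit length and are linearly independent. Their Gram matrix is an admissible $\Psi$, under which $D\sim N(0,\Sigma\otimes\epsilon^2\Omega)$. So the function $D\mapsto T(\epsilon D)$ obeys the bounds under $N(0,\Sigma\otimes\Omega)$ for all small $\epsilon$. A weak* cluster point as $\epsilon\to0$ obeys them for every $\Omega$.

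The set of functions with this last property is preserved by $D\mapsto DU$, where $U$ is upper triangular with positive diagonal. This group is solvable, so the set contains an invariant function. Almost every $D$ can be written as $QU$, or as $(Q,0)U$ if $d>p$. The invariant function therefore depends only on $Q$. $\square$

### B.3. Proof of Lemma A.3

By the chain rule and the convexity of KL divergence, it suffices to prove
$$E\,\mathrm{KL}\big(\mathcal L(a_k\mid\mathcal F_k)\,\|\,N(0,F_k)\big)\le C/p.\tag{12}$$
Condition on $\mathcal F_k$ and drop the index $k$ from $a,\varepsilon,\Pi,\Lambda$. Let $b=(\varepsilon_1,\varepsilon_2)'$ and $T=|\varepsilon|^2$, so that $a=b\sqrt{p/T}$. Let $\Gamma=p\,\mathrm{Cov}(b)/ET$, which is the upper left block of $\Gamma_k$.

Let $\mathcal W_1$ be the image under $\Pi$ of $\mathrm{range}(\Sigma-I)+\mathrm{span}(e_1,e_2)$. Let $\mathcal W_0$ be its orthogonal complement in the range of $\Pi$, and let $m=\dim\mathcal W_0\ge p/2$. The matrix $\Lambda$ acts as the identity on $\mathcal W_0$, and $\mathcal W_0$ is orthogonal to $e_1,e_2$. So the components of $\varepsilon$ in $\mathcal W_0$ and $\mathcal W_1$ are independent, and $b$ is a function of the second.

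Let $V\sim\chi^2_m$ be the squared length of the first component. Write the second as $f+g$, where $f$ is its conditional mean given $b$. Then $V$, $b$ and $g$ are independent, and
$$T=T_0+\delta,\qquad T_0=V+|g|^2,\qquad\delta=|f|^2+2f'g .$$
Both $T$ and $T_0$ are at least $V$. The covariances of $f$ and $g$ are at most $cI$, and that of $f$ has rank at most two. Hence $\delta=O_*(1)$.

*Entropy of $a$.* Let $\mathsf h$ denote differential entropy. Stirling's formula gives $\mathsf h(V)=\frac12\log(4\pi em)+O(1/m)$. Since the normal law maximizes entropy for a given variance,
$$I(b;T\mid g)=\mathsf h(V+\delta\mid g)-\mathsf h(V)\le\tfrac12\log\{2\pi e(2m+C)\}-\mathsf h(V)\le C/p .$$
Therefore, by Jensen's inequality,
$$\mathsf h(a)\ge\mathsf h(a\mid T,g)=\mathsf h(b)-I(b;T\mid g)+E\log(p/T)\ge\mathsf h(N(0,\Gamma))-C/p .$$

*Second moments of $a$.* We have $|1/T-1/T_0|\le|\delta|/V^2$ and $ET_0=ET+O(1)$. Moreover,
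$$E\frac1{T_0}-\frac1{ET_0}=E\frac{(T_0-ET_0)^2}{T_0(ET_0)^2}=O(p^{-2}).$$
Since $T_0$ is independent of $b$, it follows that $E(aa')=\Gamma+O(1/p)$.

*Conclusion.* The eigenvalues of $F_k$ lie in $[1/C,C]$. The divergence from $N(0,F_k)$ depends only on the entropy and the second moments of $a$. Using $x-1-\log x\le(x-1)^2/x$, we get
$$\begin{aligned}\mathrm{KL}(\mathcal L(a)\|N(0,F_k))&\le\mathrm{KL}(N(0,\Gamma)\|N(0,F_k))+C/p\\&\le C\|\Gamma-F_k\|^2\|\Gamma^{-1}\|+C/p .\end{aligned}$$
Now remove the conditioning. Let $x$ be the first two rows of $(Z_0,\ldots,Z_{k-1})$, and let $\tilde x$ be the remaining rows. The upper left block of $\Pi$ has inverse $I_2+x(\tilde x'\tilde x)^{-1}x'$, and $\Gamma$ is at least $c^{-2}$ times that block. So $\|\Gamma^{-1}\|=O_*(1)$ by (3). Lemma A.1 and the Cauchy–Schwarz inequality give (12). $\square$

### B.4. Proof of Lemma A.4

*The matrices.* Let $1=\lambda_0<\cdots<\lambda_{2J}=c$ be equally spaced. Give each $\lambda_j$ with $j\ge1$ multiplicity $\lfloor p/(8J)\rfloor$, and give $\lambda_0$ the remaining multiplicity, which is at least $3p/4$. Let $\omega_j\ge1/(16J)$ be the multiplicity of $\lambda_j$ divided by $p$. Every $\Sigma_\theta$ will have this spectrum, so $\bar\sigma$ and $\tau(\cdot)$ do not depend on $\theta$.

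Suppose that $\sum_j\beta_j=0$ and $|\theta\beta_j|\le\omega_j$ for all $j$. Choose orthonormal vectors $v_j^+,v_j^-$ in the $j$th eigenspace. The two vectors $\sum_j(\omega_j\pm\theta\beta_j)^{1/2}v_j^\pm$ are orthonormal. Rotate so that they become $(e_1\pm e_2)/\sqrt2$, and call the resulting matrix $\Sigma_\theta$. For every function $f$,
$$f(\Sigma_\theta)_{11}=f(\Sigma_\theta)_{22}=\frac{\mathrm{tr}f(\Sigma_\theta)}p,\qquad f(\Sigma_\theta)_{12}=\theta\sum_j\beta_jf(\lambda_j).$$
Hence $F_k=I_2+\theta h_kS$, where
$$h_k=\tau'(k/p)\,N(\tau(k/p)),\qquad N(s)=\sum_j\frac{\beta_j\lambda_j}{(1+s\lambda_j)^2}.$$

*The choice of $\beta$.* With $P_j$ the Legendre polynomials, let
$$H(u)=J^{-2}\sum_{j<J}(2j+1)P_j(1-2u)=:\sum_iH_iu^i .$$
Then $H(0)=1$, $|H|\le1$ on $[0,1]$, and $\int_0^1H^2=J^{-2}$. Also $|H_i|\le6^J$, and $H_i=0$ for $i\ge J$. Put $\tau_*=\tau(d/p)$, which has exact order $n/p$. Define $\beta_0,\ldots,\beta_{2J}$ by the Vandermonde system
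$$\sum_j\beta_j=0,\qquad(-1)^i(i+1)\sum_j\beta_j\lambda_j^{i+1}=\bar\sigma H_i\tau_*^{-i}\quad(0\le i<2J).$$
It says that $N(s)$ and $\bar\sigma H(s/\tau_*)$ have the same Taylor coefficients below order $2J$. In particular, $h_0=1$, and so $\rho_{12}=\theta$.

The absolute coefficients of the $j$th Lagrange polynomial for the nodes $\lambda_0,\ldots,\lambda_{2J}$ sum to at most
$$\frac{(1+c)^{2J}}{\{(c-1)/(2J)\}^{2J}\,j!\,(2J-j)!}\le C^J .$$
Therefore $\sum_j|\beta_j|\le C^J\tau_*^{1-J}$. For $C_1$ large, this gives $|\theta\beta_j|\le\omega_j$ throughout the stated range of $\theta$. It also gives, for $0\le s\le\tau_*$,
$$|N(s)-\bar\sigma H(s/\tau_*)|\le\sum_j|\beta_j|\sum_{i\ge2J}(i+1)c^{i+1}\tau_*^i\le\tau_*(C\tau_*)^J\le2^{-J}\tau_* .$$

*The information.* On $[0,d/p]$ we have $\bar\sigma\tau'(t)=1+O(n/p)$. With $u_k=\tau(k/p)/\tau_*$, it follows that
$$h_k=\{1+O(n/p)\}H(u_k)+O(2^{-J}n/p).$$
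So $|h_k|\le2$ for $C_1$ large. The points $0=u_0<\cdots<u_d=1$ have spacings $\{1+O(n/p)\}/d$. Markov's polynomial inequality gives $|(H^2)'|\le4J^2$ on $[0,1]$. Comparing with the integral,
$$\sum_{k<d}H(u_k)^2=d\{1+O(n/p)\}\{J^{-2}+O(J^2/n)\}.$$
Since $2^{-J}\le1/J$, the triangle inequality in $\mathbb R^d$ gives the formula for $\sum_kh_k^2$. $\square$

## C. Proof of Theorem 3.1

By (A3), $(J-1)(a-1)<1/2<J(a-1)$.

### C.1. Proof of part (i)

For some $\eta>0$, the bound in Proposition 2.1 is $O(n^{-1/2-\eta})$ for every $r$. Markov's inequality with large $r$ and a union bound give
$$\max_{i,j}\Big|\bar\sigma\hat\sigma^{(J)}_{ij}-\sum_kw_kZ_{ki}Z_{kj}\Big|=o_P(n^{-1/2}).$$
Since $\max_k|w_k|=O(1/n)$, Bernstein's inequality gives $\max_i|\sum_kw_kZ_{ki}^2-\sigma_{ii}|=o_P(1)$.

If $\rho_{ij}=0$, the sum $\sum_kw_kz_{ki}z_{kj}$ has moment generating function $\prod_k(1-s^2w_k^2)^{-1/2}$. For fixed $t\in(2,\delta')$, Chernoff's bound and (2) yield
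$$P\Big(\Big|\sum_kw_kz_{ki}z_{kj}\Big|\ge tJ\sqrt{\log p/n}\Big)\le p^{-t^2/2+o(1)}=o(p^{-2}).$$
A union bound proves the first claim. The second follows from Theorem 2.2, which gives $\hat\rho^{(J)}_{ij}-\rho_{ij}=O_P(n^{-1/2})$ uniformly. $\square$

### C.2. Proof of part (ii)

We use the truncated second moment method (Ingster and Suslina, 2003). Let $T$ be the indicator of at least one rejection. At $\Sigma=I$, the FDR equals $ET$. By Lemma A.2 with $\ell(t)=\pm t$, we may assume that $T$ is a $[0,1]$-valued function of $Y=\sqrt p\,Q$.

Let $P_0$ be the law of $Y$ at $\Sigma=I$, under which $Q$ is Haar distributed. Put $\theta=\delta J\sqrt{\log p/n}$, which is eventually allowed in Lemma A.4. Let $P_{ij}$ be the law of $Y$ under $O\Sigma_\theta O'$, averaged uniformly over the orthogonal $O$ with $Oe_1=e_i$ and $Oe_2=e_j$. All these matrices satisfy (A1) and have $\rho_{ij}=\theta$. It suffices to show that the average of the $P_{ij}$ over $i<j$ is within $o(1)$ of $P_0$ in total variation.

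*Rows under $P_0$.* Let $A$ consist of $l\le4$ given rows of $Y$. Under $P_0$, its density on $AA'\prec pI$ is proportional to $\det(I_l-AA'/p)^{(p-d-l-1)/2}$ (Diaconis et al., 1992). Let $s_1,\ldots,s_l$ be the eigenvalues of $AA'$. The ratio of this density to the standard normal density is
$$M_l\exp\sum_{i}\{\chi(s_i)-\chi(s_*)\},\qquad\chi(s)=\frac s2+\frac{p-d-l-1}2\log\Big(1-\frac sp\Big),$$
where $s_*=d+l+1$ maximizes $\chi$ and $M_l\ge1$ is a constant.

On the event $\mathcal E=\{\|AA'-dI\|\le(np)^{1/4}\}$, the exponent is $o(1)$, because $\chi''=O(1/p)$ on $[0,p/2]$. This event has standard normal probability $1-o(1)$, so $M_l=1+o(1)$. The density ratio is thus at most $1+o(1)$ everywhere, and it is $1+o(1)$ uniformly on $\mathcal E$.

*Truncation.* Let $\tilde L_{ij}$ be $dG_\theta/dG_0$ evaluated at rows $i$ and $j$. Under $G_\theta$, its logarithm has mean $(\delta^2/2+o(1))\log p$ and variance $O(\log p)$. Fix $\kappa\in(\delta^2/2,2)$, let $\mathcal E_{ij}$ be the event $\mathcal E$ for these two rows, and put
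$$L_{ij}=\tilde L_{ij}\,I\{\tilde L_{ij}\le p^\kappa\}\,I\{\mathcal E_{ij}\}.$$
Both events have $G_\theta$-probability $1-o(1)$. For the second, note that $n\theta\ll(np)^{1/4}$.

By (4) and the density ratio bound, the marginals of $P_{ij}$ and $L_{ij}P_0$ on rows $i,j$ are within $o(1)$ in total variation. Given these rows, both measures have the same conditional law, namely the invariant law on one orbit of the orthogonal group of the other coordinates. Hence
$$\|P_{ij}-L_{ij}P_0\|_{TV}=o(1),\qquad E_0L_{ij}=1+o(1),$$
uniformly in $i<j$.

*Second moment.* Each row is marginally standard normal under $G_\theta$. So $\tilde L_{ij}\tilde L_{i'j'}$ has expectation one under independent standard normal rows whenever the pairs differ, even if they share an index. The density ratio bound then gives $E_0L_{ij}L_{i'j'}\le1+o(1)$. Also $E_0L_{ij}^2\le(1+o(1))p^\kappa$. The average $\bar L$ of the $L_{ij}$ therefore satisfies
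$$E_0(\bar L-1)^2\le o(1)+O(p^{\kappa-2})\to0 .$$
This completes the proof. $\square$

## References

Allen, G. I. and Tibshirani, R. (2012). Inference with transposable data: modelling the effects of row and column correlations. *J. R. Stat. Soc. B* **74**.

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.

Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* **21**.

Chen, X. and Liu, W. (2018). Testing independence with high-dimensional correlated samples. *Ann. Statist.* **46**, 866–894. arXiv:1703.08843.

Dereziński, M., Liang, F., Liao, Z. and Mahoney, M. W. (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653.

Diaconis, P., Eaton, M. L. and Lauritzen, S. L. (1992). Finite de Finetti theorems in linear models and multivariate analysis. *Scand. J. Statist.* **19**.

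Efron, B. (2009). Are a set of microarrays independent of each other? *Ann. Appl. Stat.* **3**.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* **53**.

Hoff, P. D. (2016). Limitations on detecting row covariance in the presence of column covariance. *J. Multivariate Anal.* **152**.

Hornstein, M., Fan, R., Shedden, K. and Zhou, S. (2019). Joint mean and covariance estimation with unreplicated matrix-variate data. *J. Amer. Statist. Assoc.* **114**.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* **1**.

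Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc.

Teng, S. L. and Huang, H. (2009). A statistical framework to infer functional gene relationships from biologically interrelated microarray experiments. *J. Amer. Statist. Assoc.* **104**.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. *Ann. Statist.* **42**.
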